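# A Sharp Trade-off Between Independence and Separation in Planted Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well the clusters of a dense planted partition graph can be recovered when its edges are only $t$-wise independent. For $k$ clusters and signal-to-noise ratio $\rho\ge1$, the worst-case accuracy of the best estimator is $\min\{1,k\rho^{\lfloor t/2\rfloor}/n\}$, up to a factor polynomial in $t\log n$. For fixed $t$, every algorithm therefore needs polynomially more separation than it does with independent edges, and spectral projection is optimal up to logarithms. For fixed $k$ and $\rho>1$, the independence required is $(2+o(1))\log n/\log\rho$. The same method determines, up to logarithms, the least chromatic number of a $t$-wise independent random graph.

## 1 Introduction

The planted partition model is the usual setting for explaining why graph clustering works. Vertices belong to $k$ hidden clusters, and the probability of an edge depends on the clusters of its ends. With independent edges, both standard spectral heuristics find the clusters: projection onto the top eigenvectors [15], and recursive splitting along one eigenvector [7]. For a dense graph with a fixed number of clusters, a gap of order $\sqrt{\log n/n}$ between the edge probabilities is enough.

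These guarantees assume mutual independence of about $n^2$ variables. Dasgupta, Hopcroft, Kannan and Mitra [7] end their paper by asking what happens under limited independence. We answer this question for $t$-wise independence, and for all algorithms at once.

For two clusters and a fixed even $t\ge 4$, the critical gap is $n^{-1/2+1/t}$, up to logarithms. Above it, spectral projection classifies almost all pairs correctly. Below it, there is an exactly $t$-wise independent model in which no estimator correlates with the clusters, whatever its running time. When $t$ is of order $\log n$, we find the critical gap including its leading constant.

The main contribution is the impossibility result. We plant many unrelated partitions in one graph, so that nothing singles out the true one. Each creates an outlying eigenvalue, which can be polynomially larger than the rest of the spectrum. We then design bounded noise that cancels the effect of the false partitions on every set of $t$ edges. The noise comes from a general lemma for building random matrices with prescribed joint cumulants.

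That lemma has a second application. A $2h$-wise independent version of $G(n,1/2)$ can have chromatic number $n^{(h-1)/(2h-1)}$, up to logarithms, and it cannot have less.

## 2 Model

There are $n\ge3$ vertices, with labels $\sigma_u$ chosen independently and uniformly from $\mathbb Z_k$, where $k\ge2$. For a pair $e=uv$, put

$$X_e=X_e(\sigma)=k\,\mathbf 1[\sigma_u=\sigma_v]-1,\qquad A_e=p(1+\theta X_e).$$

Here $0<p\le1/2$, and $\theta$ is such that $A_e\in[0,1]$. In particular $|\theta|\le1$. The variable $X_e$ has mean $0$ and variance $k-1$, and the gap between the two edge probabilities is $pk|\theta|$. The input is an adjacency matrix $\widehat A$.

**Independence Condition.** Let $t\ge2$. A *$t$-wise independent model* is a joint law of $(\sigma,\widehat A)$ under which, given $\sigma$, any $t$ of the entries $\widehat A_e$ are independent with means $A_e$.

The *accuracy* of a model is the average over pairs $e$ of

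$$\frac{\mathbf E\big[\mathbf E[X_e\mid\widehat A]^2\big]}{k-1}=1-\min_M\frac{\mathbf E\big[(X_e-M(\widehat A))^2\big]}{k-1}.$$

This expression is also the largest squared correlation between $X_e$ and an estimator, which may know the model. Let $R_t$ be the infimum of the accuracy over all $t$-wise independent models. *Weak recovery* is possible when $R_t$ stays bounded away from $0$.

**Separation Condition.** Write

$$h=\lfloor t/2\rfloor,\qquad \rho=\frac{np\theta^2}{1-p},\qquad Q=\frac{(k-1)\rho^{h}}{n},\qquad \Lambda=\frac{t\log n}{p}.$$

We assume throughout that $\rho\ge1$. The value $\rho=1$ is the Kesten–Stigum threshold, above which efficient weak recovery is possible for independent edges.

**Theorem 1.** *There is an absolute constant $C_0$ for which the following hold.*

*(a) If $k|\theta|\le\Lambda^{-C_0}$, then $R_t\le\Lambda^{C_0}Q$.*

*(b) If $kt^6=o(n)$, then*
$$R_t\ge(1-o(1))\frac{Q}{1+\Gamma Q},\qquad \Gamma=\min\{h^2,(1-1/\rho)^{-2}\}.$$
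*One estimator, computable in randomized time $2^{O(t)}n^{O(1)}$, attains this squared correlation in every $t$-wise independent model.*

Together the two parts give $R_t=\min\{1,Q\}$ up to a factor $\Lambda^{O(1)}$. The side condition in (a) is mild. If $t\ge4$, $k\le n^{1/4}$ and $Q\le1$, then $k|\theta|\le2n^{-1/16}/\sqrt p$, so the condition holds whenever $\Lambda=n^{o(1)}$. For constant $p$ we get three consequences.

1. For fixed $t\ge4$ and $k\le n^{1/4}$, the critical gap is
$$\frac{k}{\sqrt n}\Big(\frac nk\Big)^{1/(2h)}.$$
If the gap exceeds this by a growing factor, then $R_t\to1$. If it is smaller by a suitable power of $\log n$, then $R_t\to0$.
2. For fixed $k$ and $\rho>1$, weak recovery is possible in polynomial time when $t\ge2\log n/\log\rho$. For a suitable constant $C'$, it is impossible when $t\le(2\log n-C'\log\log n)/\log\rho$.
3. For fixed $k$, the separation required in [7] is $\rho=\Theta(\log n)$. At that separation, the independence needed for weak recovery is $(2+o(1))\log n/\log\log n$.

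## 3 Related Work

The authors of [7] later treated a different relaxation, in which the columns of a data matrix are independent but entries within a column may be correlated [8]. Alon and Nussboim [2] began the systematic study of $t$-wise independent graphs. They used the fact that the trace method [9] survives limited independence, as we do in our positive results. Benjamini, Gurel-Gurevich and Peled [5] study extremal $t$-wise independent distributions for Boolean functions. We know of no earlier lower bound that matches the trace method for clustering at a fixed $t\ge4$.

The estimator in Theorem 1(b) is not new. Counting paths is the method of Massoulié [14] and of Mossel, Neeman and Sly [18], and we follow the version of Hopkins and Steurer [11]. We include the calculation to get the dependence on $t$ and $k$.

Our notion of accuracy follows Sohn and Wein [19], who prove that low-degree estimators fail when $\rho<1$. Hsieh et al. [12] ask what low-degree bounds rigorously imply. Bandeira et al. [4] hide a partition by keeping its eigenvalues inside the bulk. Theorem 1(a) concerns all estimators, and eigenvalues outside the bulk. Moitra, Perry and Wein [17] showed that a different relaxation, the monotone adversary, also moves the recovery threshold.

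Three ideas in the construction have precedents. Adjusting cumulants by a polynomial change of variables goes back to Cornish and Fisher [6], and has a matrix analogue in [10]. The ordering in Lemma 5 adapts the input–output orientation of Mingo and Speicher [16]. Lemma 8 is a variant of the correction of Alon, Goldreich and Mansour [1].

## 4 Construction

### 4.1 Construction Sketch

We add the signals of $m$ independent partitions to an independent noise matrix $B$. The partitions enter symmetrically, so the accuracy for any one of them is at most $1/m$. Given the true partition, everything else acts as noise, and we need its joint cumulants to vanish on all sets of at most $t$ edges. Cumulants of independent summands add. So $B$ must have the negatives of the cumulants of the false partitions.

We take $B=g+\Phi(g)$, where $g$ is ordinary independent noise and $\Phi$ is a polynomial map, and solve for $\Phi$ by a series. The error from truncating the series and the high moments of $\Phi$ are sums over the same kind of diagram. Lemmas 3 to 6 bound these sums, and Lemma 7 produces $B$. Lemma 8 then converts the resulting real matrix into an exactly $t$-wise independent graph.

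### 4.2 Proof

A *graph* $H$ is a nonempty set of pairs of vertices. It has $|H|$ edges, $v(H)$ non-isolated vertices and excess $x(H)=|H|-v(H)$. Two graphs *meet* if they share an edge. A *block* is a 2-connected graph on at least three vertices. We write $Y^H=\prod_{e\in H}Y_e$, and $\kappa_Y(H)$ for the joint cumulant of $(Y_e)_{e\in H}$. The following properties are standard.

**Fact 2.** *The joint cumulant is*
$$\kappa(Y_1,\dots,Y_N)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{I\in\pi}\mathbf E\prod_{i\in I}Y_i,\tag{1}$$
*where $\pi$ ranges over partitions of the indices. It is multilinear, and additive over independent arrays. It vanishes if the indices split into two nonempty groups across which all moments factorize. Conversely, $\mathbf E\,Y^H=\sum_\pi\prod_{F\in\pi}\kappa_Y(F)$.*

Let $\delta=\Lambda^{-C}$, where $C\ge20$ is an absolute constant fixed in Lemma 6. In this subsection we assume $n\ge\delta^{-2}$, which forces $\Lambda\ge100$. An array $K$, indexed by graphs with at most $t$ edges, is *admissible* if it vanishes except on blocks, where
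$$|K(H)|\le\delta^{\,1+x(H)}\,n^{1-v(H)/2}.\tag{2}$$
Our goal is to realize any admissible $K$, up to a tiny error, as the cumulants of a small perturbation of independent noise.

Let $\xi_e$ be independent Bernoulli$(p)$ variables, and let $g_e=(\xi_e-p)/\sqrt{p(1-p)}$. Then $g_e$ has mean $0$ and variance $1$, and $|\mathbf E g_e^a|\le p^{-(a-2)/2}$ for $a\ge2$. For an array $f$ indexed by graphs with at most $t$ edges, define
$$\Phi_e=\sum_{H\ni e}\frac{f(H)}{|H|}\,g^{H\setminus e},\qquad B_e=g_e+\Phi_e.\tag{3}$$

For a list of graphs, let $\mu_e$ be the number of members containing $e$. The *surplus* of the list is $\sum_e(\mu_e-2)$, summed over the union of its members. A list $(H;H_1,\dots,H_r)$ with $r\ge2$ is a *junction* if

- (i) every $H_i$ meets $H$;
- (ii) the family $H_1,\dots,H_r$ is connected under the relation of meeting;
- (iii) no edge lies in exactly one member of the list.

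We first show that junctions describe the nonlinear part of the map from $f$ to $\kappa_B$.

**Lemma 3.** *For $|H|\le t$,*
$$\kappa_B(H)=f(H)+\sum_{r=2}^t\ \sum_{H_1,\dots,H_r}c(H;H_1,\dots,H_r)\prod_{i=1}^r f(H_i).$$
*The coefficients do not depend on $f$ and vanish except on junctions. On a junction of surplus $s$ they satisfy $|c|\le\Lambda^{3r+s}$.*

*Proof.* Expand $\kappa_B(H)$ by multilinearity. A term takes $\Phi$ at edges $e_1<\dots<e_r$ of $H$, in a fixed order of the pairs, and chooses graphs $H_i\ni e_i$. It equals $\prod_i f(H_i)/|H_i|$ times
$$\kappa\Big(g^{H_1\setminus e_1},\dots,g^{H_r\setminus e_r},\,(g_e)_{e\in H\setminus\{e_1,\dots,e_r\}}\Big).\tag{4}$$
A partition contributes to (1) only if each part contains one of the first $r$ variables. So (4) vanishes for $r=0$. For $r=1$ it equals $\mathbf E[g^{H_1\setminus e_1}g^{H\setminus e_1}]=\mathbf 1[H_1=H]$, and summing over $e_1$ gives $f(H)$.

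Let $r\ge2$. Condition (i) holds because of the edges $e_i$. If (ii) fails, the variables in (4) split into two independent groups. If (iii) fails, some $g_e$ occurs in exactly one variable. In both cases (4) vanishes.

There are at most $t^r$ choices of the $e_i$, and at most $r^r$ partitions of the first $r$ variables. Each remaining variable $g_e$ must join a part in which $g_e$ already occurs, which leaves at most $\mu_e-1\le2^{\mu_e-2}$ choices. The factorial in (1) is at most $r^r$, and the product of moments is at most $p^{-s/2}$ in absolute value. Hence $|c|\le t^{3r}(2/\sqrt p)^s\le\Lambda^{3r+s}$. □

Fix an admissible $K$. A *diagram* is an ordered rooted tree, possibly a single node, whose nodes are labelled by graphs with at most $t$ edges. Each leaf is labelled by a block. The label of each internal node, followed by the labels of its children, forms a junction. The *weight* of a diagram is the product of $|K(G)|$ over its leaf labels $G$, times the product of $\Lambda^{3r+s}$ over its junctions. Let $D_j(H)$ be the total weight of the diagrams with $j$ leaves and root label $H$.

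The next lemma says that the root and leaves control the rest of a diagram.

**Lemma 4.** *Let a diagram have root label $H$ and leaf labels $G_1,\dots,G_j$, and let $s^*$ be the surplus of the list $(H,G_1,\dots,G_j)$. Then:*

- *every edge that occurs in any label lies in at least two members of this list;*
- *the surpluses of the junctions add up to at most $s^*$;*
- *given the tree and the list, there are at most $(j+1)^{3s^*}$ ways to label the other nodes.*

*Proof.* Attach a new node above the root, and call it and the leaves *terminals*. Move each label to the link joining its node to the parent. For a pair $e$, the links whose labels contain $e$ form a forest $F_e$. By (iii), its nodes of degree one are exactly the $\mu_e$ terminals whose links contain $e$.

A nonempty forest has at least two such nodes, which gives the first claim. The sum of $\deg-2$ over its nodes of degree at least two is at most $\mu_e-2$, which gives the second.

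Each component of $F_e$ is the subtree spanned by its terminals. So $F_e$ is determined by a partition of those $\mu_e$ terminals. There is one possibility if $\mu_e=2$. Otherwise there are at most $\mu_e^{\mu_e}\le(j+1)^{3(\mu_e-2)}$. □

We now order the leaves so that each is attached to the rest on both sides.

**Lemma 5.** *Let a diagram have root label $H=L\cup R$, where $L$ and $R$ are nonempty and may overlap. Its leaves can be ordered so that each leaf label meets $L$ or an earlier leaf label, and also meets $R$ or a later leaf label.*

*Proof.* We use induction on the tree. The claim is clear for a single node.

Let $\mathcal A$ be the set of children of the root whose labels do not meet $R$, and $\mathcal B$ the set whose labels do not meet $L$. By (i) these sets are disjoint. By (iii) neither contains all the children. Measure distance between children using the relation in (ii). List $\mathcal A$ first, by decreasing distance to its complement. List $\mathcal B$ last, by increasing distance to its complement, and put the other children in between. Every member of $\mathcal A$ now meets a later child, and every member of $\mathcal B$ meets an earlier one.

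With the labels $H_1,\dots,H_r$ in this order, the sets
$$L_i=H_i\cap\Big(L\cup\bigcup_{i'<i}H_{i'}\Big),\qquad R_i=H_i\cap\Big(R\cup\bigcup_{i'>i}H_{i'}\Big)$$
are nonempty. By (iii) their union is $H_i$. Order the leaves below child $i$ by induction, using $L_i$ and $R_i$, and concatenate these orders. By Lemma 4, every edge of $H_{i'}$ lies in a leaf label below child $i'$. So the concatenated order has the required property. □

This ordering limits the number of vertices a diagram can use, by exactly the amount that (2) requires.

**Lemma 6.** *If $C$ is a large enough absolute constant, then $D_j(H)\le n^{|H|}\Lambda^{-10j}$ for all $j\le\Lambda^3$.*

*Proof.* Consider a diagram with leaf labels $G_1,\dots,G_j$, and let $U=\bigcup G_i$. By Lemma 4, $H\subseteq U$. Put $w=v(U)-v(H)$.

*The power of $n$.* Order the leaves by Lemma 5 with $L=R=H$. Let $G_i^-$ consist of the edges of $G_i$ that lie in $H$ or in an earlier leaf. Define $G_i^+$ likewise with later leaves. Both sets are nonempty, and by Lemma 4 their union is $G_i$. Since $G_i$ is 2-connected, they have at least two vertices in common.

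Let $a_i$ count the vertices of $G_i$ that are in neither $H$ nor an earlier leaf. Let $b_i$ count those in neither $H$ nor a later leaf. Then $a_i+b_i\le v(G_i)-2$, while $\sum a_i=\sum b_i=w$. Therefore
$$y:=\sum_i\big(v(G_i)-2\big)-2w\ge0.$$
Put $x=\sum_i x(G_i)$ and $z=j+x+y$. By (2) and $n^{-1/2}\le\delta$,
$$\prod_i|K(G_i)|\le\delta^{j+x}n^{-w-y/2}\le\delta^z n^{-w}.\tag{5}$$

*The number of diagrams.* Put $Z=z+|H|$. We have $\sum|G_i|=2w+2j+x+y$ and $s^*=|H|+\sum|G_i|-2|U|$. It follows that
$$s^*+2x(U)=|H|-2v(H)+2j+x+y\le2Z.$$
Both terms on the left are nonnegative, since $U$ has minimum degree at least two.

Call a vertex of $U$ *special* if it belongs to $H$ or has degree at least three. There are at most $2|H|+2x(U)\le4Z$ special vertices. By the ordering, every component of $U$ contains one. Cutting $U$ at the special vertices divides it into paths, possibly closed, which we call *threads*. Their number is $x(U)$ plus the number of special vertices, and so is at most $5Z$.

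To specify $U$, give the numbers of special vertices and threads, the ends and length of each thread, and the names of the $w$ vertices outside $H$. Since $v(U)\le|U|\le jt$, this allows at most $n^w(jt)^{O(Z)}$ choices.

Each $G_i$ has minimum degree at least two, so it is a union of threads. The number of incidences between leaves and threads is at most $2\cdot5Z+s^*\le12Z$. Given $U$, the leaf labels can therefore be chosen in $(jt)^{O(Z)}$ ways.

The tree has fewer than $2j$ nodes, so there are at most $16^j$ trees. By Lemma 4 there are at most $(j+1)^{6Z}$ choices of the remaining labels, and the junctions contribute a weight of at most $\Lambda^{6j+2Z}$.

Now combine these bounds with (5), sum over $w\le jt$, and use $jt\le\Lambda^4$. For an absolute constant $c_1$ that does not depend on $C$,
$$D_j(H)\le\sum_{z\ge j}\delta^z\Lambda^{c_1(z+|H|)}.$$
Take $C\ge c_1+11$. Since $\Lambda^{c_1}\le n$, the lemma follows. □

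We can now construct the noise. Let $J=2\lceil5t\log n\rceil$, so that $2t\le J$ and $J^2\le\Lambda^3$.

**Lemma 7.** *For every admissible $K$ there is an array $f$ such that the matrix $B$ in (3) satisfies*
$$|\kappa_B(H)-K(H)|\le n^{-99t}\quad\text{for all }|H|\le t,\qquad \big(\mathbf E\,\Phi_e^J\big)^{1/J}\le\Lambda^{-9}\quad\text{for all }e.$$
*In particular, $\mathbf{Pr}[|\Phi_e|>1/\Lambda]\le n^{-80t}$.*

*Proof.* Let $f_1=K$. For $j\ge2$ define
$$f_j(H)=-\sum_{r=2}^t\ \sum_{j_1+\dots+j_r=j}\ \sum_{H_1,\dots,H_r}c(H;H_1,\dots,H_r)\prod_i f_{j_i}(H_i),$$
where all $j_i\ge1$. By induction and Lemma 3, $|f_j(H)|\le D_j(H)$.

Take $f=f_1+\dots+f_J$ and substitute it in Lemma 3. The nonlinear terms with $j_1+\dots+j_r\le J$ cancel $f_2+\dots+f_J$. By Lemma 6, what remains satisfies
$$|\kappa_B(H)-K(H)|\le\sum_{J<j\le tJ}D_j(H)\le n^t\Lambda^{-10J}\le n^{-99t}.$$

Next expand $\mathbf E\,\Phi_e^J$ as a sum over graphs $H_1,\dots,H_J$ containing $e$. The expectation $\mathbf E\prod_i g^{H_i\setminus e}$ vanishes unless $(\{e\};H_1,\dots,H_J)$ is a junction. If that junction has surplus $s$, the expectation is at most $p^{-s/2}\le\Lambda^s$ in absolute value. Joining diagrams for the $H_i$ under a root labelled $\{e\}$ gives
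$$\mathbf E\,\Phi_e^J\le\sum_{J\le j\le J^2}D_j(\{e\})\le2n\Lambda^{-10J}\le\Lambda^{-9J}.$$
The tail bound follows from Markov's inequality, since $J$ is even. □

The errors that are left are small enough to remove exactly.

**Lemma 8.** *Let $A_e\in[1/n,1-1/n]$ be constants. Suppose the real random variables $Y_e$ satisfy*

- *$|\mathbf E(Y-A)^H|\le n^{-50t}$ for every graph $H$ with $|H|\le t$;*
- *$\mathbf E(Y_e-A_e)^{2t}\le n^{2t}$ for every $e$;*
- *with probability at least $1-n^{-50t}$, every $Y_e$ lies in $[0,1]$.*

*Given $Y$, include each pair $e$ independently with probability $Y_e$ clipped to $[0,1]$. The law $\nu$ of this graph is within total variation distance $n^{-10}$ of a $t$-wise independent law with means $A_e$.*

*Proof.* Put $\alpha_H=\mathbf E_\nu(\widehat A-A)^H$. By Hölder's inequality, clipping changes $\mathbf E(Y-A)^H$ by at most $(1+n^t)n^{-25t}$. Hence $|\alpha_H|\le n^{-20t}$.

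Let $P$ be the product law with means $A_e$, and set
$$\psi=\sum_{1\le|H|\le t}\alpha_H\prod_{e\in H}\frac{\widehat A_e-A_e}{A_e(1-A_e)}.$$
Then $|\psi|\le n^{2t}n^{-20t}n^t\le n^{-10}$. Also $\mathbf E_P\psi=0$ and $\mathbf E_P[\psi\,(\widehat A-A)^H]=\alpha_H$. Therefore
$$\frac{\nu+(n^{-10}-\psi)P}{1+n^{-10}}$$
is a probability law within $n^{-10}$ of $\nu$. Under it, $(\widehat A-A)^H$ has mean zero for every $1\le|H|\le t$. This is equivalent to $t$-wise independence with means $A_e$. □

It remains to bound the cumulants that must be cancelled. Orient the edges arbitrarily, and write $X_{uv}=\sum_{a\in\mathbb Z_k\setminus0}e^{2\pi ia(\sigma_u-\sigma_v)/k}$. Averaging over $\sigma$ gives the standard flow expansion
$$\mathbf E\prod_{e\in H}(c_e+d_eX_e)=\sum_{\varphi}\ \prod_{\varphi(e)=0}c_e\prod_{\varphi(e)\ne0}d_e,\tag{6}$$
where $\varphi$ ranges over the $\mathbb Z_k$-flows on $H$. A flow is determined by its values outside a spanning forest. So $0\le\mathbf EX^H\le(k-1)^{\beta(H)}$, where $\beta(H)$ is the cycle rank.

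**Lemma 9.** *Let $|H|\le t$. Then $\kappa_X(H)=0$ unless $H$ is a block. For a block, $|\kappa_X(H)|\le k\,(kt^6)^{x(H)}$.*

*Proof.* A single $X_e$ has mean zero. Any other graph that is not a block splits into two graphs with at most one common vertex. Since $X$ depends only on differences of labels, the two groups of variables are independent.

Let $H$ be a block. By (6), a partition contributes to (1) only if no part has a vertex of degree one. For a cycle this leaves only the trivial partition, and $\kappa_X(H)=k-1$.

Otherwise, cut $H$ at its vertices of degree at least three. This gives $r\le\min\{3x(H),t\}$ threads, and every part is a union of threads. The coefficients in (1) therefore have total absolute value at most $r^{2r}\le t^{6x(H)}$. The cycle ranks of edge-disjoint parts add up to at most $\beta(H)=x(H)+1$, so each product of moments is at most $k^{x(H)+1}$. □

### 4.3 Final Construction

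We prove Theorem 1(a) with $C_0=C+6$. Put
$$\varepsilon=\theta\sqrt{p/(1-p)},\qquad\eta=1/t,\qquad m=\lfloor\delta/(16Q)\rfloor.$$
If $m=0$, then $\Lambda^{C_0}Q\ge1$ and there is nothing to prove, so assume $m\ge1$. Since $\varepsilon^2=\rho/n$ and $\rho\ge1$, we have $n^{-1/2}\le|\theta|$. The hypothesis then gives $kt^6/\sqrt n\le\delta$. In particular $n\ge\delta^{-2}$.

> **Algorithm 1: Hide**
>
> 1. Draw independent uniform labelings $\sigma^1,\dots,\sigma^m$ and $\tau^2,\dots,\tau^m$. The true labeling is $\sigma=\sigma^1$.
> 2. Let $S=\frac{\varepsilon}{1-\eta}\sum_{i=2}^m\big(X(\sigma^i)-X(\tau^i)\big)$.
> 3. Independently draw the matrix $B$ of Lemma 7 for the deterministic array $K=-\kappa_S$.
> 4. Set $Y_e=p(1+\theta X_e(\sigma^1))+(1-\eta)\sqrt{p(1-p)}\,(S_e+B_e)$.
> 5. Include each pair $e$ independently with probability $Y_e$ clipped to $[0,1]$.

*Proof of Theorem 1(a).* We first check that $K$ is admissible. By additivity,
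$$\kappa_S(H)=(m-1)\big(1+(-1)^{|H|}\big)\Big(\frac{\varepsilon}{1-\eta}\Big)^{|H|}\kappa_X(H).$$
This vanishes unless $H$ is a block with an even number of edges, and then $|H|\le2h$. By Lemma 9 and $(1-\eta)^{-t}\le4$,
$$|K(H)|\le\frac{8mk\rho^h}{n}\Big(\frac{kt^6}{\sqrt n}\Big)^{x(H)}n^{1-v(H)/2}\le\delta^{1+x(H)}n^{1-v(H)/2}.$$

Now fix $\sigma^1$. We verify the hypotheses of Lemma 8. The means $A_e$ lie in $[p/2,3/4]\subset[1/n,1-1/n]$. The cumulants of $S+B$ on at most $t$ edges are at most $n^{-99t}$ in absolute value, so Fact 2 gives
$$|\mathbf E(Y-A)^H|\le t^tn^{-99t}\le n^{-50t}.$$
The $L^{2t}$ norm of $Y_e-A_e$ is at most $2mk|\theta|+2\le n$.

For the last hypothesis, write
$$Y_e=(1-\eta)\xi_e+\eta p+p\big(\theta X_e(\sigma^1)+\Sigma_e\big)+(1-\eta)\sqrt{p(1-p)}\,\Phi_e,$$
where $\Sigma_e=\theta\sum_{i\ge2}(X_e(\sigma^i)-X_e(\tau^i))$. The first two terms add up to a number in $[\eta p,1-\eta p]$. The variable $\Sigma_e$ is a sum of $2m-2$ independent centered terms, each bounded by $k|\theta|\le\delta$. Its variance is at most $2mQ/p\le\delta\Lambda$. Bernstein's inequality gives
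$$\mathbf{Pr}[|\Sigma_e|>1/\Lambda]\le e^{-\Lambda^2}\le n^{-80t}.$$
If $|\Sigma_e|$ and $|\Phi_e|$ are both at most $1/\Lambda$, then the last two terms of $Y_e$ are each at most $\eta p/2$ in absolute value, and $Y_e\in[0,1]$. Lemma 7 and a union bound complete the check.

Applying Lemma 8 for every value of $\sigma^1$ gives a $t$-wise independent model. It is within total variation distance $n^{-10}$ of the law of $(\sigma^1,\widehat A)$ under Algorithm 1.

Under Algorithm 1, $Y$ is a symmetric function of $\sigma^1,\dots,\sigma^m$. Hence
$$\mathbf E[X_e(\sigma^1)\mid\widehat A]=\mathbf E\Big[\frac1m\sum_{i=1}^mX_e(\sigma^i)\,\Big|\,\widehat A\Big].$$
The right side has second moment at most $(k-1)/m$, so the accuracy is at most $1/m\le32Q/\delta$.

An optimal estimator takes values in $[-1,k-1]$. Passing to the exact model therefore changes the minimum squared error by at most $k^2n^{-10}\le Q$. We conclude that $R_t\le33Q/\delta\le\Lambda^{C_0}Q$. □

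## 5 Recovering the Clusters

*Proof of Theorem 1(b).* Let $a_e=(\widehat A_e-p)/\sqrt{p(1-p)}$. Then
$$\mathbf E[a_e\mid\sigma]=\varepsilon X_e,\qquad\mathbf E[a_e^2\mid\sigma]=1+\theta'X_e,\qquad\theta'=\theta\,\frac{1-2p}{1-p}\in[-1,1].$$
Fix $u\ne v$. Let $M=\sum_Pa^P$, summed over the $N=(1-o(1))n^{h-1}$ paths of length $h$ from $u$ to $v$. Each term of $M^2$ involves at most $2h\le t$ pairs, so we may compute as if the edges were independent given $\sigma$. By (6),
$$\mathbf E[MX_{uv}]=N\varepsilon^h(k-1).$$

Take two paths $P,P'$ with $s$ common edges. An *excursion* is a segment of $P'$ between consecutive visits to vertices of $P$, other than an edge of $P$. Suppose there are $b$ excursions. A flow on $P\cup P'$ is determined by its values on them, so (6) gives
$$|\mathbf E\,a^Pa^{P'}|\le\varepsilon^{2(h-s)}(k-1)^b.$$

Given $P$, the path $P'$ is determined by the ordered list of its excursions, which have $h-s-b$ interior vertices in total. There are three cases.

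- If $b=0$, then $P'=P$.
- If $b=1$, then for each $s<h$ there are at most $s+1$ choices of the ends of the excursion.
- If $b\ge2$, there are at most $t^{3b}$ choices of the ends and lengths.

Summing over $P$ and $P'$ gives
$$\mathbf EM^2\le N\Big(1+Q\sum_{s<h}(s+1)\rho^{-s}+Q\sum_{b\ge2}t^{3b}(k/n)^{b-1}\Big)\le N\big(1+(\Gamma+o(1))Q\big).$$
Since $N\varepsilon^{2h}(k-1)=(1-o(1))Q$, the squared correlation of $M$ with $X_{uv}$ is at least $(1-o(1))Q/(1+\Gamma Q)$.

For the running time when $h\ge2$, use color coding [3, 11]. Under a random coloring with $h-1$ colors, the interior vertices of a path get distinct colors with probability at least $e^{-h}$. Dynamic programming sums $a^P$ over such paths in time $2^hn^{O(1)}$. Average over $\lceil ne^h\rceil$ colorings and rescale. This gives each path a random weight $\omega_P\ge0$ with $\mathbf E\omega_P=1$ and $\mathbf E\omega_P\omega_{P'}\le1+1/n$. We bounded every term of $\mathbf EM^2$ in absolute value, so that bound grows by a factor of at most $1+1/n$. □

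For fixed $t$, the ordinary projection heuristic reaches the same threshold. Let $W$ be a symmetric matrix with zero diagonal. Suppose its entries are centered, $2h$-wise independent, bounded by $1$, and of variance at most $s$, where $s\ge1/n$. A closed walk of length $2h$ with nonzero expectation has $i\le h$ distinct edges and at most $i+1$ vertices, and it contributes at most $s^i$. Hence
$$\mathbf E\operatorname{tr}W^{2h}=O_t\big(n(ns)^h\big).\tag{7}$$

**Lemma 10.** *Fix $t$, and suppose $k|\theta|\le1$. Let $T=p\theta X$, where $X_{uu}=k-1$. Let $\widehat T$ be a best rank-$k$ approximation of $\widehat A-p\mathbf 1\mathbf 1^{\mathsf T}$. In every $t$-wise independent model,*
$$\mathbf E\|\widehat T-T\|_F^2=O_t(Q^{-1/h})\cdot\mathbf E\|T\|_F^2.$$

*Proof.* Write $\widehat A-p\mathbf 1\mathbf 1^{\mathsf T}=T+W'$. Given $\sigma$, the matrix $W'$ is as in (7) with $s=2p$, plus a multiple of the identity of norm at most $1$. Since $T$ has rank at most $k$, Hölder's inequality for Schatten norms gives
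$$\|\widehat T-T\|_F^2\le2\langle W',\widehat T-T\rangle\le2\,(\operatorname{tr}W'^{\,2h})^{1/(2h)}(2k)^{1/2-1/(2h)}\|\widehat T-T\|_F.$$
So $\mathbf E\|\widehat T-T\|_F^2=O_t\big(k(n/k)^{1/h}np\big)$, while $\mathbf E\|T\|_F^2=\Omega(k\rho\,np)$. □

## 6 Coloring

### 6.1 Model

In this section $t\ge2$ is fixed and no partition is given. A *$t$-wise independent graph* is a random graph whose edge indicators are $t$-wise independent, each with mean $1/2$. We ask how small its chromatic number $\chi$ can be.

### 6.2 Related work

Alon and Nussboim [2] showed that constant independence guarantees $\chi=O(n/\log n)$, and that polylogarithmic independence guarantees a matching lower bound. For constant $t$ they built graphs with independent sets of size $n^{\Omega(1)}$, by a method limited to sets of fewer than $\sqrt n$ vertices. Kothari et al. [13] study the related problem of refuting colorability with low-degree polynomials.

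### 6.3 Construction

**Theorem 11.** *Let $\gamma=(h-1)/(2h-1)$. Every $t$-wise independent graph has $\chi=\Omega_t(n^\gamma/\log n)$ with probability $1-o(1)$. Some $t$-wise independent graph has $\chi\le n^\gamma(\log n)^{O_t(1)}$ with probability $1-o(1)$.*

*Proof.* Let $W_e=2\widehat A_e-1$, with zero diagonal. The normalized indicators of color classes of sizes $n_i$ are orthonormal, and their Rayleigh quotients are $1-n_i$. By convexity,
$$\operatorname{tr}W^{2h}\ge\sum_i(n_i-1)^{2h}\ge\chi\,(n/\chi-1)^{2h}.$$
The first claim now follows from (7) and Markov's inequality.

For the second claim, take $p=1/2$ and $k=\lceil n^\gamma(\log n)^{C_t}\rceil$, with $C_t$ large. Draw a uniform labeling $\sigma$ with values in $\mathbb Z_k$, and put
$$I_e=1-\frac{X_e}{k-1}.$$
This variable is $0$ inside the clusters and $k/(k-1)$ between them. By (6),
$$Z(H):=\mathbf EI^H=1+\sum_{\emptyset\ne F\subseteq H}w(F),\qquad|w(F)|\le(k-1)^{-\operatorname{rk}F},$$
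where $\operatorname{rk}F=|F|-\beta(F)$ is the size of a spanning forest of $F$. We will multiply $I$ by an independent array whose moments are $1/Z(H)$.

Let $\kappa^*(H)$ be given by (1), with the numbers $1/Z(F)$ in place of moments. On a single edge, $\kappa^*=1$. The function $Z$ factorizes over graphs that share at most one vertex, so $\kappa^*$ vanishes on all other non-blocks. We claim that for a block $H$,
$$|\kappa^*(H)|=O_t\big(k^{-(v(H)-1)}\big).\tag{8}$$

To prove this, regard $\kappa^*(H)$ as a power series in free variables $w(F)$. It converges absolutely when all $|w(F)|\le2^{-t-1}$. Fix $e\in H$ and set $w(F)=0$ for every $F\ni e$. The moments then factorize between $e$ and $H\setminus e$, so the series vanishes. Thus the sets $F$ appearing in any monomial cover $H$. Their ranks add up to at least $\operatorname{rk}H=v(H)-1$, which gives (8).

Define $K_1(H)=2^{|H|}\kappa^*(H)$ on blocks, and $K_1=0$ elsewhere. Let $X'$ be the $\pm1$ array $X$ of an independent uniform labeling with two labels. If $t$ is even, put $\zeta=0$. If $t$ is odd, let $\zeta$ be the real $t$-th root of the common value of $K_1$ on $t$-cycles. By (8), $|\zeta|=O_t(k^{-1+1/t})$.

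The array $K=K_1-\kappa_{\zeta X'}$ satisfies the bound in (8). It is supported on blocks with at most $2h$ vertices. Indeed, for odd $t$ the only blocks with $t$ vertices and at most $t$ edges are the $t$-cycles, and on these $K=0$.

For $3\le v\le2h$ we have $\gamma(v-1)\ge v/2-1$. Hence $K$ is admissible when $C_t$ and $n$ are large. Draw $B$ from Lemma 7, independently of both labelings, and set
$$V_e=1+\tfrac12(B_e+\zeta X'_e),\qquad Y_e=\tfrac12I_eV_e.$$

The cumulants of $V$ are within $n^{-99t}$ of $\kappa^*$. Therefore $\mathbf EY^H=2^{-|H|}+O_t(n^{-99t})$, and so $\mathbf E(Y-\tfrac12)^H=O_t(n^{-99t})$ for $1\le|H|\le t$. The $L^{2t}$ norm of $Y_e$ is bounded. For large $n$, we have $Y_e\in[0,1]$ whenever $|\Phi_e|\le1/\Lambda$. So Lemma 8 applies with $A_e=1/2$.

The graph drawn from $Y$ is always properly colored by $\sigma$. The exactly $t$-wise independent law is therefore $k$-colorable with probability at least $1-n^{-10}$. □

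## 7 Conclusion

For dense planted partitions, $t$-wise independence guarantees essentially the information carried by paths of length $\lfloor t/2\rfloor$, and no more.

Our two bounds differ by a power of $t\log n/p$, so they do not determine the exponent when $p$ is polynomially small. Cancelling cycles in a sparse graph resembles the construction of graphs of high girth, and may need algebraic methods. We have not treated exact recovery or clusters of unequal expected size. Finally, for fixed $t$, Theorem 11 and (7) place the largest achievable independence number between $n^{1/2+1/(4h-2)}$ and $n^{1/2+1/(2h)}$, up to logarithms. It would be interesting to close this gap.
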